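# On the exact convergence rate in the central limit theorem for monotone functions of linearly negative quadrant dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a (nonstationary) linearly negative quadrant dependent (LNQD) sequence of uniform random variables whose maximal correlations beyond lag $m$ sum to at most $1/m$. For infinitely many $n$, the normal approximation error of its empirical distribution function at the median, and of its sample median, is at least $c(\log n)^{-1/3}$. We prove the matching upper bound for bounded monotone functions of bounded LNQD variables, assuming bounded densities, this correlation decay and linear variance growth. If moreover all maximal correlations among the $n$ variables are $O(n^{-1-\delta})$, $\delta>0$, the exact worst-case order is $(\log n)^{-\nu/(2\nu+1)}$, where $\nu=\lceil\delta\rceil$.

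**MSC2020:** 60F05, 60E15, 62G30.

## 1 Introduction

### 1.1 Brief overview

The use of the central limit theorem (CLT) in inference depends on how fast its error vanishes. For independent, identically distributed random variables (rv's) with three moments, Berry ([1], 1941) and Esseen ([6], 1942) found the order $n^{-1/2}$. Birkel ([2], 1988) and Pan ([12], 1997) recovered it up to logarithms for positively and negatively associated (NA) rv's with exponentially decaying covariances. Wang and Zhang ([15], 2006) gave polynomial rates for linearly negative quadrant dependent (LNQD) rv's.

Recently, El Alem, Guessoum, Tatachak and Sadki ([4], 2025) stated the rate $O(n^{-1/9})$ for bounded linearly extended negative quadrant dependent (LENQD) rv's, under the conditions

- (C1) $\sum_{j\ge m}|\mathrm{Cov}(X_1,X_j)|=O(m^{-\delta})$ with $\delta\ge1$;
- (C2) $\liminf_n n^{-1}\mathrm{Var}(X_1+\dots+X_n)>0$.

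Their Lemma 4.4, quoted from Li et al. ([10], 2023), asserts that monotone transformations preserve the LENQD property and its constant. They apply it only to linear maps. In full, it would extend their rate to sums $\sum g(X_i)$ with $g$ bounded and monotone, and so to empirical distribution functions. For NA rv's this route is sound, and Yang et al. ([16], 2011) obtained the rate $O(n^{-1/9})$ for sample quantiles. Hu et al. ([8], 2018) report a polynomial rate for sample quantiles of LNQD rv's.

We show that this extension of [4] is impossible, already for LNQD rv's, and we find the rate that holds instead in that case. We know of no earlier logarithmic lower bound for these statistics under LNQD.

### 1.2 Concept of LNQD rv's

**Definition 1.1** (Lehmann ([9], 1966), Newman ([11], 1984)). A pair $(U,V)$ is NQD if $P(U>x,V>y)\le P(U>x)P(V>y)$ for all $x,y$. A family $\{X_i\}$ is LNQD if $\sum_{i\in A}r_iX_i$ and $\sum_{i\in B}r_iX_i$ are NQD for all disjoint finite sets $A,B$ and all positive $r_i$.

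The LENQD class allows a factor $M\ge1$ in the upper and lower quadrant inequalities. Our examples therefore belong to it for every $M$. Our upper bounds concern $M=1$ only.

### 1.3 Empirical distribution function and sample median

Let $\Phi$ be the standard normal distribution function, and set
$$
S_n(g)=\sum_{i=1}^n\big(g(X_i)-Eg(X_i)\big),\qquad 
\Delta_n(g)=\sup_y\Big|P\Big(\frac{S_n(g)}{\sqrt{\mathrm{Var}\,S_n(g)}}\le y\Big)-\Phi(y)\Big| .
$$
For continuous marginals, the empirical distribution function at $0$ equals $\frac12-\frac1{2n}\sum\operatorname{sgn}X_i$. Its normal approximation error is thus $\Delta_n(\operatorname{sgn})$. The sample median is negative whenever $\sum\operatorname{sgn}X_i<0$.

Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs. The letters $c,C$ denote positive constants that depend only on the parameters $\delta,K$ below. The imaginary unit is $\mathrm i$. In the proofs $n$ is large, and all asymptotic estimates are uniform in index sets, weights and thresholds.

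## 2 Main results

Let $\rho_{ij}=\sup_{u,v}|\mathrm{Corr}(u(X_i),v(X_j))|$ be the maximal correlation of $X_i$ and $X_j$. For $\delta>0$ and $K\ge2$, we use the following assumptions on $X_1,\dots,X_n$ and $g$.

- (D1) Each $X_i$ takes values in $[-1,1]$ and has a density bounded by $K$. The function $g:[-1,1]\to[-1,1]$ is monotone, and $\mathrm{Var}\,S_n(g)\ge n/K$.
- (D2) $\sum_{j:|j-i|\ge m}\rho_{ij}\le Km^{-\delta}$ for all $i$ and all $m\ge1$.
- (D3) $\rho_{ij}\le Kn^{-1-\delta}$ for all $i\ne j$.

Condition (D2) imposes (C1) on all transformations at once, and (D3) implies (D2). Put
$$
\nu=\lceil\delta\rceil,\qquad \alpha=\frac{\nu}{2\nu+1}.
$$
Our first result is the example.

**Theorem 2.1.** Let $\delta>0$. For every large $n$ there is an exchangeable LNQD vector $(X_1,\dots,X_n)$, with uniform marginals on $[-1,1]$ and $\rho_{ij}\le n^{-1-\nu}$ for $i\neq j$, such that
$$
P\Big(\sum_{i=1}^n\operatorname{sgn}X_i<-n^{1/4}\Big)\ge\frac12+c(\log n)^{-\alpha}.
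$$
In particular, $\Delta_n(\operatorname{sgn})\ge c(\log n)^{-\alpha}$.

**Theorem 2.2.** Let $\delta>0$. There is an infinite LNQD sequence with uniform marginals on $[-1,1]$ that satisfies (D2) and has the following properties. Both $\{X_i\}$ and $\{\operatorname{sgn}X_i\}$ satisfy (C1), with exponent $\nu$, and (C2). For infinitely many $n$,
$$
\Delta_n(\operatorname{sgn})\ge c(\log n)^{-\alpha},\qquad 
P\big(\operatorname{median}(X_1,\dots,X_n)<0\big)\ge\tfrac12+c(\log n)^{-\alpha}.
$$

The next result gives the upper bounds.

**Theorem 2.3.** Let $n\ge2$, and let $X_1,\dots,X_n$ be LNQD rv's satisfying (D1).

1. Under (D2), $\Delta_n(g)\le C(\log n)^{-1/3}$.
2. Under (D3), $\Delta_n(g)\le C(\log n)^{-\alpha}$.

The vectors of Theorem 2.1 satisfy (D1)–(D3) with $g=\operatorname{sgn}$. This gives the exact orders.

**Corollary 2.4.** As $n\to\infty$, the supremum of $\Delta_n(g)$ over LNQD vectors and functions satisfying (D1) has exact order

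- $(\log n)^{-1/3}$ under (D2), for $0<\delta\le1$;
- $(\log n)^{-\lceil\delta\rceil/(2\lceil\delta\rceil+1)}$ under (D3), for every $\delta>0$.

**Remark 2.5** (Discussion).

- For the vectors of Theorem 2.1, Lemma 3.1(b) and Esseen's smoothing inequality give the rate $O(n^{-1/3})$ for $\sum X_i$. They would give the same rate for $\sum\operatorname{sgn}X_i$ if the signs were LNQD. Hence Lemma 4.4 of [4] fails for $M=1$.
- The sequence in Theorem 2.2 is not stationary, and we make no claim about results that assume stationarity. Under (D2) alone with $\delta>1$, we only locate the worst case between the orders $(\log n)^{-\alpha}$ and $(\log n)^{-1/3}$.

**Remark 2.6.** The exponent $1/3$ can be understood as follows. The part of $\operatorname{sgn}$ at frequencies above $\log n$ has variance of order $1/\log n$, and positive linear forms barely constrain it. We spend this variance on displacements of size $h$, made only when the normalized sum is within about $h$ of zero. The balance is $h\cdot h^2\asymp1/\log n$.

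The blindness of restricted projections to certain high frequencies is familiar from limited data tomography; see Quinto ([14], 1993), and [17] for the related Cramér–Wold stability problem. We also use a Farlie–Gumbel–Morgenstern term and the classical cutoffs of Ehrenpreis (see [7]). Pairwise conditions alone do not give a CLT; see Bradley ([3], 1989).

## 3 Some useful lemmas

We use freely Esseen's smoothing inequality and the Berry–Esseen, Bernstein and Rosenthal inequalities for independent rv's [13]. We also use the fact that nondecreasing functions of independent rv's are nonnegatively correlated [5].

**Lemma 3.1** (Hoeffding's identity and Newman's inequality [9, 11]).

(a) If $(U,V)$ is bounded and NQD, there is $\Gamma\ge0$ such that $-\mathrm{Cov}(F(U),G(V))=\iint F'(x)G'(y)\Gamma(x,y)\,dx\,dy$ for all locally Lipschitz $F,G$. It vanishes outside any rectangle that contains $(U,V)$ almost surely.

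(b) For bounded LNQD rv's and all real $\theta_j$,
$$
\Big|Ee^{\mathrm i\sum\theta_jX_j}-\prod Ee^{\mathrm i\theta_jX_j}\Big|\le\sum_{j<l}|\theta_j\theta_l\,\mathrm{Cov}(X_j,X_l)| .
$$

Part (b) follows from (a) by separating the positive from the negative $\theta_j$, and then removing one variable at a time.

The next lemma provides the function on which the example is built.

**Lemma 3.2.** Let $Y,Y'$ be independent and uniform on $[-1,1]$. For every large integer $d$ there is a smooth complex function $\psi$, supported in $[-\frac12,\frac12]$, with the following properties.

(a) $|\psi|$ is even, $|\psi|\le1$, $E\psi(Y)=0$, and $\|\psi^{(j)}\|_\infty\le C_jd^j$. Both $E|\psi(Y)|$ and $|E\psi(Y)\operatorname{sgn}Y|$ have exact order $1/d$.

(b) For all $r,r'>0$, $\ |E[\psi(Y)\overline{\psi(Y')}\mid rY+r'Y']|\le Ce^{-d}$.

(c) Let $\Xi$ be independent of $Y$ and a sum of $j$ independent rv's, each with a symmetric log-concave density and variance at least $1/3$. Then $|E[\psi(Y)\mid Y+\Xi]|$ is at most $Ce^{-d}$ if $j=d$, and at most $C_jd^{-j}$ for each fixed $j$.

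*Proof.* Let $\phi(y)=\int e^{\mathrm i\theta y}\beta(\theta)\,d\theta$, where $\beta\ge0$ is smooth, is supported in $[1,2]$ and has integral $1/2$. Then $\phi$ is a Schwartz function, $\phi(-y)=\overline{\phi(y)}$, and $\int\phi\operatorname{sgn}=2\mathrm i\int\beta(\theta)\theta^{-1}d\theta\ne0$.

Convolve the indicator of $[-\frac14,\frac14]$ with a fixed smooth even density on $[-\frac1{16},\frac1{16}]$, and with $d$ uniform densities on $[-\frac1{16d},\frac1{16d}]$. The result $\Theta$ equals $1$ on $[-\frac18,\frac18]$. It satisfies $\|\Theta^{(j)}\|_\infty\le C_j$ for all $j$, and $\|\Theta^{(j)}\|_\infty\le(16d)^j$ for $j\le d$.

Let $\omega=\Omega d$, where $\Omega$ is a large absolute constant. Integration by parts gives, for compactly supported $F$,
$$
\Big|\int e^{\mathrm i\theta y}F(y)\,dy\Big|\le\omega^{-j}\|F^{(j)}\|_{TV}\qquad(\theta\ge\omega),\tag{3.1}
$$
where the norm is the total mass of the measure $|F^{(j)}|$. Put $\psi(y)=(\phi(\omega y)-\epsilon_0)\Theta(y)$, with the real number $\epsilon_0$ chosen so that $\int\psi=0$. By (3.1), $|\epsilon_0|\le Ce^{-d}$. This gives (a), and lets us ignore $\epsilon_0$ in (b) and (c).

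(b) By scaling and conjugation, assume $r\le r'=1$. The conditional expectation at $x$ is
$$
\frac14\int\phi(\omega y)\overline{\phi(\omega(x-ry))}\,\Theta(y)\Theta(x-ry)\,dy
$$
divided by the density of $rY+Y'$ at $x$. The integral vanishes unless $|x|\le1$, and there the density is at least $1/4$. The product of the two $\phi$ factors is a mixture of exponentials $e^{\mathrm i\theta y}$ with $\theta\ge\omega$, of total mass at most $1$. So (3.1) bounds the integral by $(32/\Omega)^d$.

(c) Let $p_1$ be the upper semicontinuous density of one summand. There is an absolute $w_0>0$ with $p_1(w_0)\ge p_1(0)/2$. Indeed, if $p_1$ falls to half its maximum at $w$, then $p_1(0)w\le1$ and $p_1(y)\le p_1(0)2^{-|y|/w}$ for $|y|>w$. The variance is then at most $Cw^2$.

Let $I$ be a closed interval and $I^w$ its $w$-neighbourhood, with $w\le w_0$. Unimodality gives
$$
|p_1'|(I)\le2\sup_Ip_1\le\frac4w\int_{I^w}p_1 .
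$$
For the second inequality, start at the point of $I$ nearest the origin and integrate over a length $w$ towards the origin.

Take $w=\min(w_0,1/(2j))$ and apply this to $l\le j$ convolution factors in turn. The density $p$ of $\Xi$ then satisfies
$$
|p^{(l)}|\big([x-\tfrac12,x+\tfrac12]\big)\le(Cj)^l\,P(|\Xi-x|\le1).
$$
The conditional expectation at $x$ equals $\int\psi(y)p(x-y)\,dy\big/P(|\Xi-x|\le1)$. Apply (3.1) and Leibniz's rule to $F=\Theta\cdot p(x-\cdot)$. This gives $(C/\Omega)^d$ for $j=d$, with $C$ independent of $\Omega$, and $C_jd^{-j}$ for fixed $j$. ∎

For the upper bounds we use Bernstein blocks. Assume (D1) and (D2). Take intervals $B_1,B_2,\ldots\subset\{1,\dots,n\}$ of length $[n^{1/4}]$, separated by gaps of length $q=[n^{1/8}]$, which leave $O(n^{7/8})$ indices uncovered. Put
$$
Z(v)=n^{-1/2}\sum_j\sum_{i\in B_j}\big(v(X_i)-Ev(X_i)\big).
$$
A star marks the same quantity computed from independent copies of the blocks. With $\|v\|_2$ the Lebesgue norm on $[-1,1]$, conditions (D1) and (D2) give
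$$
EZ(v)^2+EZ^*(v)^2\le C\|v\|_2^2.\tag{3.2}
$$

**Lemma 3.3.** Let the $X_i$ be LNQD and satisfy (D1) and (D2). Let $u$ be a finite nonnegative combination of the functions $e_a(x)=e^{a(x-1)}$, $a=1,2,\dots$, with $u(1)\le1$. Then $Ee^{Z(u)}\le Ee^{Z^*(u)}\le C$. If also $u'(1)\le1$, then
$$
Ee^{Z^*(u)}-Ee^{Z(u)}\le Cn^{-\delta/16}.
$$

*Proof.* Call a convergent sum $\sum_rc_re^{r\cdot X}$, with $c_r\ge0$ and vectors $r\ge0$, a *mixture*. Mixtures on disjoint index sets have nonpositive covariance.

Expanding the exponential shows that $F_j=\exp(n^{-1/2}\sum_{i\in B_j}u(X_i))$ is a mixture. Hence $E\prod F_j\le\prod EF_j$, which is the first inequality. The second follows from (3.2), because $Ee^\xi\le e^{E\xi^2}$ for centered $\xi$ with $|\xi|\le1$.

Now let $u'(1)\le1$. Put $\Sigma_j=\sum_{i\in B_j}X_i$ and $G_j=e^{2\Sigma_j/\sqrt n}$. Both $F_j$ and $G_j$ are $1+o(1)$ uniformly on the cube. Let $W$ be a mixture on the other blocks, so that $\mathrm{Cov}(X_i,W)\le0$ for $i\in B_j$. Lemma 3.1(a), applied term by term, gives
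$$
-\mathrm{Cov}(F_j,W)\le\sum_{i\in B_j}\partial_iF_j(1,\dots,1)\,|\mathrm{Cov}(X_i,W)|\le\frac{1+o(1)}{\sqrt n}|\mathrm{Cov}(\Sigma_j,W)|
$$
and
$$
-\mathrm{Cov}(G_j,W)\ge\frac{2-o(1)}{\sqrt n}|\mathrm{Cov}(\Sigma_j,W)| .
$$
Thus $E[F_jW]/EF_j\ge E[G_jW]/EG_j$. Replacing the blocks one at a time yields
$$
1\ge\frac{E\prod F_j}{\prod EF_j}\ge\frac{E\prod G_j}{\prod EG_j}\ge1-\sum_j|\mathrm{Cov}(e^{\xi_j},e^{\zeta_j})|,
$$
where $\xi_j=2(\Sigma_j-E\Sigma_j)/\sqrt n$ and $\zeta_j=\sum_{l<j}\xi_l$. The last step is a telescoping sum, in which we used $Ee^{\xi_l}\ge1$.

As in the first part, $Ee^{k\zeta_j}\le C_k$ for every fixed $k>0$. Truncate $e^{\zeta_j}$ at $q^{\delta/2}$ and apply Lemma 3.1(a):
$$
|\mathrm{Cov}(e^{\xi_j},e^{\zeta_j})|\le2q^{\delta/2}|\mathrm{Cov}(\xi_j,\zeta_j)|+Cn^{-1-\delta}.
$$
By (D2), $\sum_j|\mathrm{Cov}(\xi_j,\zeta_j)|\le Cq^{-\delta}$. The claim follows. ∎

## 4 Proofs

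### 4.1 Proof of Theorem 2.1

In this subsection, $P$ and $E$ refer to independent uniform variables $Y_1,\dots,Y_n$ on $[-1,1]$. We construct the required law $\tilde P$ by a density with respect to $P$.

**Step 1: the perturbation.** Take $\psi$ from Lemma 3.2 with $d=\lceil(2\nu+3)\log n\rceil$. Put
$$
\mu=E|\psi|,\quad \gamma=|E\psi\operatorname{sgn}|,\quad h=d^{-\alpha},\quad\kappa=\frac dn,\quad R_0=\frac h{\gamma\sqrt n},\quad J=20(2\nu+3).
$$
Then $n\kappa\mu\asymp1$, $h^{-2}=o(\log n)$, and $(R_0^2/\kappa)^\nu\asymp(h^2d)^\nu=1/h$.

Write $\operatorname{sgn}=a+b$, where $a(y)=a_0y$ and $a_0$ is chosen so that $(1-|\psi|)b$ is orthogonal to $y$ on $[-1,1]$. Then $a_0\to3/2$. Being odd, $(1-|\psi|)b$ is also orthogonal to $1$ and $y^2$.

For real $|s|,|t|\le2/h$, complex $|z|=1$, and $R$ in one of the segments $[0,R_0]$ or $[0,\mathrm i\sqrt\kappa]$, define the function of $y$
$$
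w=(1-|\psi|)\,e^{\mathrm i(sa+tb)/\sqrt n}+(1-\kappa)|\psi|+R\operatorname{Re}(z\psi).
$$
It satisfies
$$
\|w-1\|_\infty\le n^{-1/2+o(1)},\qquad |w|\le w^+:=1+\operatorname{Re}(R)\operatorname{Re}(z\psi).\tag{4.1}
$$
For imaginary $R$, the second bound uses $(1-\kappa)^2+\kappa\le1$.

The mean $m=m(s,t)=Ew(Y_1)$ lies in $(0,1]$ and does not depend on $R$ or $z$. Taylor expansion gives $m^n\asymp\exp\{-\frac12E(1-|\psi|)(sa+tb)^2\}$. Since $(a+b)^2=1$ and $Ea^2\to3/4$,
$$
m^{-n}\le n^{o(1)},\qquad \big(m(s,s)/m(s,j)\big)^n\le Ce^{-s^2/10}\quad(0\le j\le J).\tag{4.2}
$$
Let $\mathrm{Av}$ denote the average over $z$ on the unit circle, and set
$$
D(s,t,R)=\mathrm{Av}\prod_{l=1}^nw(Y_l)-\prod_{l=1}^nw(Y_l)\Big|_{R=0}.
$$
This is an even polynomial in $R$ that vanishes at $0$.

Let $R_l=\mathrm i\sqrt{l\kappa/\nu}$ for $1\le l\le\nu$. Solving a Vandermonde system gives numbers $\lambda_l$ with
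$$
R_0^{2k}=\sum_{l=1}^\nu\lambda_lR_l^{2k}\quad(1\le k\le\nu),\qquad|\lambda_l|\le C/h.\tag{4.3}
$$
Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials of the nodes $0,\dots,J$. Put $\chi_0(x)=\sin^2(x-1)/(x-1)^2$, and write
$$
\chi_0(x/h)=\int_{|s|\le2/h}e^{\mathrm isx}\hat\chi(s)\,ds,\qquad|\hat\chi|\le Ch.
$$
Define $H=\operatorname{Re}(H_1-H_2)$, where
$$
H_1=\int\hat\chi(s)D(s,s,R_0)\,ds,\qquad
H_2=\int\hat\chi(s)\sum_{j=0}^J\sum_{l=1}^\nu\ell_j(s)\lambda_l\Big(\frac{m(s,s)}{m(s,j)}\Big)^nD(s,j,R_l)\,ds .
$$
By (4.2) and (4.3), both are integrals of $D$ against complex measures of total variation at most $C$.

**Step 2: the law and its marginals.** Given $Y$, mark each index $l$ independently with probability $|\psi(Y_l)|$. Put
$$
T'=n^{-1/2}\sum_{l\text{ unmarked}}\operatorname{sgn}Y_l,\qquad 
G_R=\mathrm{Av}\prod_{l\text{ marked}}\Big(1-\kappa+R\operatorname{Re}\frac{z\psi(Y_l)}{|\psi(Y_l)|}\Big).
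$$
Then
$$
D(s,t,R)=E\Big[e^{\mathrm in^{-1/2}\sum_{l\text{ unmarked}}(sa+tb)(Y_l)}(G_R-G_0)\,\Big|\,Y\Big],\tag{4.4}
$$
and hence $H_1=E[\chi_0(T'/h)(G_{R_0}-G_0)\mid Y]$.

We have $G_{R_0}\ge0$, $0\le G_0\le1$, and $|G_{R_l}|\le1$ for $l\geq 1$. Therefore $H_1\ge-1$ and $|H_2|\le C$. Fix a constant $\eta>0$ with $\eta H\ge-1/2$, and define
$$
\frac{d\tilde P}{dP}=1+\eta H-\varepsilon Q,\qquad Q=\sum_{i<j}Y_iY_j,\qquad\varepsilon=n^{-1-\nu}.
$$
Since $|\varepsilon Q|\le1/2$, this density is nonnegative. It is symmetric in the coordinates. Also $E[D\mid Y_1]=E[Q\mid Y_1]=0$, so $\tilde P$ is a probability measure with uniform marginals.

Next,
$$
E[D\mid Y_1,Y_2]=\tfrac12m^{n-2}R^2\operatorname{Re}\big(\psi(Y_1)\overline{\psi(Y_2)}\big).
$$
The $k$th derivative of $m^{-2}$ in $t$ is $O(n^{-k/2})$. So $m^{-2}$ is within $n^{-J/2}$ of a polynomial in $t$ of degree at most $J$. Lagrange interpolation and (4.3) now give $E[H\mid Y_1,Y_2]=o(\varepsilon)$ uniformly. The relative density of a pair is therefore $1-\varepsilon y_1y_2+o(\varepsilon)$, and $\rho_{ij}\le\varepsilon/3+o(\varepsilon)\le\varepsilon$.

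**Step 3: estimates for one linear form.** Fix a nonempty index set $A$, weights $r_l>0$ and a threshold $x$. Put
$$
U=\sum_{l\in A}r_lY_l,\qquad f_A=\mathbb I(U>x)-P(U>x),\qquad V_A=E|f_A| .
$$
Rank the indices of $A$ by decreasing weight. We first show that, for every $A'\subset A$,
$$
E\Big[|f_A|\prod_{l\in A'}w^+(Y_l)\Big]\le2V_A.\tag{4.5}
$$
The factors of rank at most $d$ have product at most $(1+R_0)^d=1+o(1)$, so we drop them. Then remove the other factors one at a time. For the factor at $l$, apply Lemma 3.2(c) to $Y_l$ and the $d$ highest-ranked terms of $U/r_l$, conditionally on all other variables. Each removal costs a factor $1+Ce^{-d}$, and $ne^{-d}\to0$. This proves (4.5).

A *signed set* $S$ is an index set together with a choice of $\psi$ or $\bar\psi$ at each element. Let $\psi^S$ be the product of the chosen functions, evaluated at the $Y_l$, $l\in S$. For $S\subset A$ with $|S|\le2\nu+2$, put
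$$
I_A(S)=E\Big[f_A\,\psi^S\prod_{l\in A\setminus S}w(Y_l)\Big].
$$
By (4.1) and (4.5), $|I_A(S)|\le2V_A$.

Call $i\in A$ *screened* if $A\setminus\{i\}$ contains $2d$ disjoint groups, each with at most $\lceil n^{2/5}\rceil$ elements and with $\sum r_l^2\ge r_i^2$. Every index of rank above $2d$ is screened.

**Claim 1.** If $S$ uses both $\psi$ and $\bar\psi$, or contains a screened index, then $|I_A(S)|\le Ce^{-d}V_A$.

In the first case, apply Lemma 3.2(b) conditionally on the other variables, and then (4.5).

In the second case, let $i\in S$ be screened. Expand $\prod(1+(w-1))$ over the indices of its groups that lie outside $S$. By (4.1), the terms with $k$ factors $w-1$ have total supremum norm at most $(n^{-1/10+o(1)})^k$. By (4.5), those with $k>d/2$ contribute at most $e^{-d}V_A$. In a term with $k\le d/2$, at least $d$ groups carry no factor at all. Their sums are symmetric and log-concave, so Lemma 3.2(c) applies to $Y_i$ and these groups. Together with (4.5), this proves the claim.

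**Claim 2.** For $0\le k\le2\nu+2$, the sum of $|I_A(S)|$ over signed sets of size $k$ is at most $Cd^{-k}V_A$.

Let $k\ge1$. We treat three kinds of sets.

- Sets containing an index of rank above $2d$ contribute at most $C(2n)^ke^{-d}V_A\le CV_A/n$, by Claim 1.
- There are $O(d^k)$ other sets containing an index $i$ of rank above $3k$. For each, choose $2k$ indices outside $S$ with weights at least $r_i$. Replacing their factors $w$ by $1$ costs $n^{-1/2+o(1)}V_A$. Lemma 3.2(c) with $j=2k$, followed by (4.5), then gives $|I_A(S)|\le Cd^{-2k}V_A$.
- There remain $O(1)$ sets. Condition on the variables outside $S$. If $f_A$ is constant on $[-\frac12,\frac12]^S$, the conditional mean of $f_A\psi^S$ is zero. Otherwise $U>x$ on $[\frac12,1]^S$ and $U\le x$ on $[-1,-\frac12]^S$. The conditional mean of $|f_A|$ is then at least $4^{-k}$, while that of $|f_A\psi^S|$ is at most $\mu^k$. Hence (4.5) gives $|I_A(S)|\le2(4\mu)^kV_A$.

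**Claim 3.** Let $S\ne\emptyset$ and $R=0$, and fix $s$. On $|t|\le2/h$, the function $m^{-|A|}I_A(S)$ is within $n^{-2\nu-3+o(1)}V_A$ of a polynomial in $t$ of degree at most $J/2$.

If $S$ contains a screened index, take the zero polynomial and use Claim 1 and (4.2). Otherwise fix $i\in S$, and put $\epsilon_l=\min(1,r_l/r_i)$. Since $i$ is not screened, fewer than $2d\lceil n^{2/5}\rceil$ other indices have $\epsilon_l\ge n^{-1/5}$. Hence
$$
\sum_l\epsilon_l^3\le n^{2/5+o(1)},\qquad\sum_l\epsilon_l\le n^{4/5+o(1)}.\tag{4.6}
$$

Suppose that a bounded function $u$ on $[-1,1]$ is orthogonal to the polynomials of degree below $k$. Extended by zero, it equals $u_k^{(k)}$, where $u_k$ is supported in $[-1,1]$ and $\|u_k\|_\infty\le C_k\|u\|_\infty$. Derivatives commute with convolution. So, for bounded $F$ and smooth $\Psi$ supported in $[-\frac12,\frac12]$,
$$
E\big[F(r_iY_i+r_lY_l)\Psi(Y_i)u(Y_l)\big]=(r_l/r_i)^k\,E\big[F(r_iY_i+r_lY_l)\Psi^{(k)}(Y_i)u_k(Y_l)\big].\tag{4.7}
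$$

The function $\hat w=w/m$ has mean $1$, so its derivatives in $t$ have mean zero. Moreover,
$$
\partial_t\hat w=\mathrm in^{-1/2}(1-|\psi|)b+O(n^{-1+o(1)}),\qquad\partial_t^k\hat w=O(n^{-k/2})\quad(k\ge2).
$$
The leading term of $\partial_t\hat w$ has three vanishing moments.

Now differentiate
$$
m^{-|A|}I_A(S)=m^{-|S|}E\Big[f_A\psi^S\prod_{l\in A\setminus S}\hat w(Y_l)\Big]
$$
a fixed number $j$ of times. At each differentiated index $l$ with $r_l<r_i$, use (4.7) to move three derivatives onto the factor at $i$ for that leading term, and one derivative for every other term.

The factor at $i$ remains bounded by a power of $d$. The undifferentiated factors $\hat w$ have product at most $m^{-n}\le n^{o(1)}$ in modulus. By (4.6), an index differentiated once contributes, after summation over $l$, at most
$$
\sum_l\big(Cn^{-1/2}\epsilon_l^3+n^{-1+o(1)}\epsilon_l\big)\le n^{-1/10+o(1)}.
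$$
An index differentiated $k\ge2$ times contributes at most $n^{4/5-k/2+o(1)}\le n^{-k/10+o(1)}$. The $k$th derivative of $m^{-|S|}$ is $O(n^{-k/2})$. The whole $j$th derivative is therefore at most $n^{-j/10+o(1)}V_A$ in modulus. Taylor's formula with $j=J/2+1$ proves the claim.

**Step 4: the LNQD property.** Let $B$ be disjoint from $A$, with its own positive weights and threshold. We show that
$$
E[f_Af_BH]=o(\varepsilon)V_AV_B,\qquad E[f_AH]=o(\varepsilon)V_A.\tag{4.8}
$$

Consider the polynomial $R\mapsto E[f_Af_BD(s,t,R)]$. Its derivative of order $k\ge1$ is the average over $z$ of a combination, with bounded coefficients, of the products
$$
m^{n-|A|-|B|}\,I_A(S\cap A)\,I_B(S\cap B),\qquad S\subset A\cup B,\quad |S|=k .
$$
Other signed sets contribute nothing, because $E\psi=0$. Apply Claim 2 and Taylor's formula along the segment from $0$ to $R$. Since $|R|/d\le Ch/\sqrt n$,
$$
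E[f_Af_BD(s,t,R)]=m^n\sum_{k=1}^\nu c_k(s,t)R^{2k}+O(h^{2\nu+2}\varepsilon)V_AV_B.\tag{4.9}
$$
Here
$$
c_k=4^{-k}\sum_S m^{-|A|}I_A(S\cap A)\;m^{-|B|}I_B(S\cap B)\Big|_{R=0}.
$$
Because of the average over $z$, the sum runs only over signed sets with $k$ factors $\psi$ and $k$ factors $\bar\psi$.

If such an $S$ lies entirely in $A$ or entirely in $B$, Claim 1 applies. Otherwise Claim 3 applies to both factors. There are at most $(2n)^{2k}$ signed sets. So $c_k(s,\cdot)$ is within $n^{2k-2\nu-3+o(1)}V_AV_B$ of a polynomial of degree at most $J$.

By (4.3), the $k$th term of (4.9) contributes to $E[f_Af_B(H_1-H_2)]$ the amount
$$
R_0^{2k}\int\hat\chi(s)\,m(s,s)^n\Big(c_k(s,s)-\sum_j\ell_j(s)c_k(s,j)\Big)ds .
$$
The bracket annihilates polynomials of degree at most $J$, and $R_0^{2k}=n^{-k+o(1)}$. This amount is therefore at most $n^{-\nu-3+o(1)}V_AV_B$ in modulus. The remainder in (4.9) is integrated against measures of bounded variation, and $h\to0$. This proves the first part of (4.8). The second follows in the same way, with $B$ empty and $f_B,V_B$ replaced by $1$.

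Put $C_A=\sum_{l\in A}E[f_AY_l]$, a sum of nonnegative terms. Since $U$ is symmetric,
$$
C_A\max_{l\in A}r_l\ge E[f_AU]\ge\min\{P(U>x),P(U\le x)\}\,E|U|\ge\tfrac14V_A\max_{l\in A}r_l .
$$
Hence $V_A\le4C_A$. Also $E[f_Af_BQ]=C_AC_B$. The two functions $|A|\sum_{l\in A}Y_l\pm\sum_{i<j\in A}Y_iY_j$ are nondecreasing, so $|E[f_AQ]|\le|A|C_A$. With (4.8), we obtain
$$
\mathrm{Cov}_{\tilde P}(f_A,f_B)\le\varepsilon C_AC_B\big\{-1+o(1)+\varepsilon(|A|+1)(|B|+1)\big\}\le0,
$$
because $\varepsilon\le n^{-2}$ and $|A|+|B|\le n$. Thus $\tilde P$ is LNQD.

**Step 5: the discrepancy.** Let $T=n^{-1/2}\sum\operatorname{sgn}Y_l$ and $\mathcal E=\{T<-n^{-1/4}\}$. Let $N$ be the number of marks, and let $\mathcal G$ be generated by the marks and the unmarked values.

Outside an event of probability at most $n^{-1/3}$, we have $|N-n\mu|\le n^{2/3}$. Since $E[\,|G_R|\mid\mathcal G]\le1$, the exceptional event contributes $o(h)$ below. Given the marks, $T'$ and $T-T'$ are independent sums of fair signs divided by $\sqrt n$, because $|\psi|$ is even.

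We have $E[G_{R_l}-G_0\mid\mathcal G]=0$. So in computing $E[D\,\mathbb I(\mathcal E)]$ from (4.4), we may subtract $\mathbb I(T'<0)$ from $\mathbb I(\mathcal E)$. The Berry–Esseen theorem then gives
$$
|E[D(s,j,R_l)\mathbb I(\mathcal E)]|\le2P\big(|T'|\le|T-T'|+n^{-1/4}\big)=O(d^{-1/2})=o(h).
$$
Hence $E[H_2\mathbb I(\mathcal E)]=o(h)$.

Now fix $\mathcal G$ and $z$. The product defining $G_{R_0}$ is $(1-\kappa)^N$ times a probability density. Under this density the marked signs are independent with mean
$$
\frac{h\cos\vartheta}{\sqrt n\,\mu(1-\kappa)},\qquad\vartheta=\arg\big(zE\psi\operatorname{sgn}\big).
$$
So $(T-T')/h$ has mean $\cos\vartheta+o(1)$ and variance $O(1/(dh^2))=o(1)$. For $G_0$ the same holds with mean zero. The angle $\vartheta$ is uniform. Put
$$
\sigma(x)=P(x+\cos\vartheta<0)-\mathbb I(x<0).
$$
The Berry–Esseen theorem for $T'$ gives $E\chi_0(T'/h)=O(h)$, and shows that intervals of length $o(h)$ have probability $o(h)$. It follows that
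$$
E[H_1\mathbb I(\mathcal E)]=e^{-n\kappa\mu}E\big[\chi_0(T'/h)\sigma(T'/h)\big]+o(h)=\frac{he^{-n\kappa\mu}}{\sqrt{2\pi}}\int\chi_0\sigma+o(h).
$$
The function $\sigma$ is odd away from $0$, positive on $(0,1)$, and zero outside $[-1,1]$. Also $\chi_0(x)>\chi_0(-x)$ on $(0,1)$. The integral is therefore positive.

Finally, $P(\mathcal E)=\frac12+O(n^{-1/4})$ and $\varepsilon E|Q|\le1/n$. Hence $\tilde P(\mathcal E)\ge\frac12+ch$, which proves the theorem. ∎

### 4.2 Proof of Theorem 2.2

Concatenate independent vectors from Theorem 2.1, of lengths $n_k\ge(n_1+\dots+n_{k-1})^4$. A sum of independent NQD pairs is NQD. To see this, replace the pairs one at a time by pairs with independent coordinates, conditionally on the others. Hence the sequence is LNQD.

For $i$ in the $k$th block,
$$
\sum_{|j-i|\ge m}\rho_{ij}\le n_k^{-\nu}\,\mathbb I(m<n_k)\le m^{-\nu}.
$$
This gives (D2) and (C1). It also gives (C2), because the sum for $m=1$ is at most $1/2$.

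For $n=n_1+\dots+n_k$, the earlier blocks change the sum of the signs by at most $n_k^{1/4}$. Thus $P(\sum_{i\le n}\operatorname{sgn}X_i<0)\ge\frac12+c(\log n)^{-\alpha}$, and both conclusions follow. ∎

### 4.3 Proof of Theorem 2.3

The notation of Section 4.1 is no longer in force. Put $L=\log n$.

**Step 1: approximation.** For each $d\ge1$ there is a polynomial $P_d$ in $e^{x-1}$, of degree at most $d$, such that
$$
|P_d|\le1\ \text{ on }[-1,1],\qquad\|g-P_d\|_2^2\le C/d,\tag{4.10}
$$
and whose coefficients have absolute sum at most $e^{Cd}$. Indeed, write $e^{x-1}\in[e^{-2},1]$ as an affine function of $\cos\vartheta$. Then $g$ has bounded variation in $\vartheta$, so its $k$th cosine coefficient is $O(1/k)$. Its Fejér mean has the stated properties.

Fix an integer $N$ with $\alpha+\frac3{2N}\le\frac12$, and let $c_1>0$ be a small constant chosen below. Put $d_j=[L^{j/N}]$ for $1\le j<N$, and $d_N=[c_1L/(4N)]$. Let $k_j$ be the largest even integer at most $c_1L/d_j$. Then $k_j\ge4N$ and $k_j\asymp L^{1-j/N}$.

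Set $v_1=P_{d_1}$, and $v_j=P_{d_j}-P_{d_{j-1}}$ for $j\ge2$. We have $\|v_j\|_2\le C\sigma_j$, where $\sigma_j=L^{-(j-1)/(2N)}$. Also
$$
v_j=\text{const}+\sum_{a=1}^{d_j}c_{ja}e_a,\qquad\sum_a|c_{ja}|\le e^{C_1d_j},
$$
with $C_1$ absolute. Put $\tau_j=e^{-(C_1+1)d_j}$ and
$$
W_j=\sum_ac_{ja}\,\frac{e^{\tau_jZ(e_a)}-1}{\tau_j}.
$$
For $0<\tau\le1/2$ we have $|(e^{\tau x}-1)/\tau-x|\le\tau x^2e^{\tau x^+}\le C\tau(x^2+e^x)$. So (3.2) and Lemma 3.3 give
$$
E|W_j-Z(v_j)|+E|W_j^*-Z^*(v_j)|\le Ce^{-d_j}.\tag{4.11}
$$

For independent blocks and $|v|\le2$, Bernstein's inequality gives
$$
(E|Z^*(v)|^k)^{1/k}\le C\big(\sqrt k\,\|v\|_2+kn^{-1/4}\big),\qquad Ee^{|Z^*(v)|}\le C .
$$
Let $k\le Nk_j$, so that $2k\tau_j\le1$. By the Cauchy–Schwarz inequality, the $L^k$ norm of $W_j^*-Z^*(v_j)$ is at most $Cke^{-d_j}$. Hence
$$
(E|W_j^*|^k)^{1/k}\le C\sigma_j\sqrt k\qquad(1\le k\le Nk_j).\tag{4.12}
$$

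**Step 2: characteristic functions.** Let $|t|\le L^\alpha$. Let $T_j$ be the Taylor polynomial of $e^{\mathrm itW_j}$ of degree $k_j-1$, and let $Q_j=(tW_j)^{k_j}/k_j!$. Since $|e^{\mathrm itW_j}-T_j|\le Q_j$,
$$
\Big|e^{\mathrm it\sum W_j}-\prod_jT_j\Big|\le\prod_j(1+Q_j)-1.\tag{4.13}
$$
Both products are linear combinations of variables $e^{Z(u)}$. Each $u$ is a nonnegative combination of the $e_a$, with
$$
u(1)\le u'(1)\le\sum_jk_jd_j\tau_j\le1.
$$
Since $\log L\le d_1$, the coefficients have absolute sum at most $\exp(C_2\sum k_jd_j)\le n^{C_2Nc_1}$, with $C_2$ absolute. Choose $c_1=\delta/(32C_2N)$. By Lemma 3.3, the mean of each product differs from that of its starred version by $O(n^{-\delta/32})$.

By (4.12),
$$
\big(E(Q_j^*)^N\big)^{1/N}\le\big(CL^\alpha\sigma_j/\sqrt{k_j}\big)^{k_j}\le(CL^{-1/N})^{k_j}=O(L^{-4}).
$$
Hölder's inequality gives $E\prod(1+Q_j^*)-1=O(L^{-4})$. Write $P_0=P_{d_N}=\sum_jv_j$. Combining these estimates with (4.11) and (4.13), we get
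$$
\big|Ee^{\mathrm itZ(P_0)}-Ee^{\mathrm itZ^*(P_0)}\big|\le C\min(t^2,L^{-4})\qquad(|t|\le L^\alpha).\tag{4.14}
$$
The bound $Ct^2$ comes from (3.2).

Let $\sigma^2=\mathrm{Var}\,S_n(g)/n\ge1/K$ and $s^2=EZ^*(P_0)^2$. The uncovered indices give
$$
E\big(n^{-1/2}S_n(g)-Z(g)\big)^2\le Cn^{-1/8}.\tag{4.15}
$$
Condition (D2) gives $|EZ(g)^2-EZ^*(g)^2|\le Cq^{-\delta}$. With (3.2) and (4.10), this yields $|s-\sigma|\le CL^{-1/2}$.

The independent block sums are bounded by $Cn^{-1/4}$, so $|Ee^{\mathrm itZ^*(P_0)}-e^{-s^2t^2/2}|\le C|t|^3n^{-1/4}$. Esseen's smoothing inequality and (4.14) now give
$$
\sup_y|P(Z(P_0)\le\sigma y)-\Phi(y)|\le CL^{-\alpha}.
$$
Using (4.15) and Chebyshev's inequality, we conclude that for every $a\ge L^{-\alpha}$,
$$
\Delta_n(g)\le Ca+P\big(|Z(g-P_0)|>a\big).\tag{4.16}
$$

**Step 3: the high frequencies.** By (3.2) and (4.10), the last probability is at most $C/(La^2)$. The choice $a=L^{-1/3}$ proves part 1.

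Now assume (D3), and take $a=L^{-\alpha}$. Put $P'=P_{[L^3]}$ and $v=P'-P_0$. First,
$$
P\big(|Z(g-P')|>a/2\big)\le CL^{-3}a^{-2}\le Ca.
$$
By Markov's inequality for polynomials, the first four derivatives of $v$ are bounded by $L^C$. So each function $(v-Ev(X_i))^k$ with $k\le2\nu$ extends to a compactly supported function $F$ with $\int(1+|\theta|)|\hat F(\theta)|\,d\theta\le L^C$.

Fourier inversion and Lemma 3.1(b) then show that each mixed moment of order $2\nu$ of the centered $v(X_i)$ differs by at most $L^Cn^{-1-\delta}$ from its value for independent $X_i$. Rosenthal's inequality for the independent case gives
$$
EZ(v)^{2\nu}\le CL^{-\nu}+L^Cn^{\nu-1-\delta}\le CL^{-\nu},
$$
because $\nu<1+\delta$. Thus $P(|Z(v)|>a/2)\le CL^{-\nu}a^{-2\nu}=Ca$. Inserting these bounds in (4.16) proves part 2. ∎

## 5 Conclusion

Polynomial Berry–Esseen bounds for LNQD sums do not pass to monotone functions of the summands, even with uniform marginals and with (C1) and (C2) holding before and after the transformation. Under (D1) and (D2) with $0<\delta\le1$, the worst-case rate is exactly $(\log n)^{-1/3}$, and the empirical distribution function attains it. Under (D1) and (D3), the exponent rises in steps through $1/3,\,2/5,\,3/7,\dots$ as $\delta$ increases. We have not determined the exact rate for stationary sequences, or under (D2) alone with $\delta>1$.
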